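# THE TRADE-OFF BETWEEN ROUNDS AND WORDS IN EXACT LIMITED MEMORY BFGS COMPUTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the communication needed to multiply a vector by an inverse BFGS matrix, defined by $m$ correction pairs and a fixed diagonal initial matrix, when only $r$ synchronizations are allowed. A blocked recursion uses $Q(m,r)=m^2/r+O(m)$ inner products, for an explicit function $Q$. On $p$ processors it sends $pQ(m,r)$ numbers. We prove that if $p\ge2$ and each processor holds at least $2m$ variables, then every exact method whose messages are smooth real functions sends more than $(p-1)Q(m,r)$ numbers, precomputation included. The compact representation and the two-loop recursion are the two ends of this family. In the same model we give lower bounds for Broyden matrices, for changing sets of free variables, and for the number of scalars that a representation must store.

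*Key words:* Quasi-Newton method, limited memory method, compact representation, communication complexity, synchronization.

*Abbreviated title:* Rounds and words for BFGS matrices.

## 1. Introduction.

The limited memory BFGS method has two standard implementations: the two-loop recursion of Nocedal (1980), and the compact representation of Byrd, Nocedal and Schnabel (1994). The latter authors show that both take about $4mn$ multiplications per unconstrained iteration. Later work has extended these representations to other updates (Lukšan and Vlček (2013), DeGuchy, Erway and Marcia (2017), Brust (2024)) and adapted the method to distributed machines (Chen, Wang and Zhou (2014)). On such a machine each inner product is a global sum, and each batch of inner products is a synchronization, or *round*. By these measures the two implementations are very different.

To explain the difference, let $S=[s_1,\dots,s_m]$ and $Y=[y_1,\dots,y_m]$ be $n\times m$ matrices with $s_i^Ty_i>0$. Define $H=H_m$ by

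$$H_i=V_i^TH_{i-1}V_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i=I-\frac{y_is_i^T}{s_i^Ty_i},\tag{1.1}$$

where $H_0$ is a fixed positive diagonal matrix. Rescaling the variables needs no communication, so we take $H_0=I$. Let $R$ be the upper triangle of $S^TY$, including its diagonal $D$. Theorem 2.2 and equation (2.20) of Byrd, Nocedal and Schnabel (1994) give

$$H=I-\begin{bmatrix}S&Y\end{bmatrix}\begin{bmatrix}0&R\\R^T&D+Y^TY\end{bmatrix}^{-1}\begin{bmatrix}S^T\\Y^T\end{bmatrix}.\tag{1.2}$$

Starting from $S$, $Y$ and $v$, this formula yields $Hv$ with $m^2+3m$ inner products in one round. The two-loop recursion needs only $3m$ inner products, but takes $2m$ rounds. In an unconstrained iteration most entries of (1.2) can be kept from the previous step. This saving is lost when all the pairs change, as they do when restricted to a new set of free variables. We ask whether some other representation needs both few rounds and few inner products.

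For exact computation the answer is no, and the trade-off can be found precisely. Put $h=\lfloor r/2\rfloor$ and

$$Q(m,r)=2m+\min\Big\{m_0(m_0+1)+\sum_{t=1}^h\frac{m_t(m_t+1)}2\Big\},\tag{1.3}$$

where the minimum is over nonnegative integers with $m_0+\dots+m_h=m$, and $m_0=0$ if $r$ is even. In Section 2 we compute $Hv$ in $r$ rounds with $Q(m,r)$ inner products.

Our main result, proved in Sections 3 and 4, is the matching lower bound. It allows the processors to send arbitrary smooth functions of their data and of earlier messages. If $p\ge2$ processors hold at least $2m$ variables each, they must send at least $(p-1)Q(m,r)+2m$ numbers, counting those sent before $v$ is known. When $p>m^2+m$, the least possible load on the busiest processor is exactly $Q(m,r)$.

We then ask, in the same model, what can be gained if precomputation is free. Section 5 shows that, when $n$ is large enough, messages exchanged before the free variables are chosen do not lower the worst-case bound. Section 6 shows that a representation permitting products in $r$ rounds with $O(m)$ words per processor must store $q$ scalars with $q+m=\Omega(m^2/r)$. For the direct matrix $H^{-1}$ the bound is $\Omega(m^2)$ for every $r$. Earlier lower bounds are discussed in Section 7.

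*Notation.* A *word* is one real number. Superscripts $a$ and $c$ refer to processors, so that $S^a$, $Y^a$ and $v^a$ are the rows held by processor $a$. Each processor must return its own rows of the product. The derivative of a map $x$ in the direction $\eta$ is $dx[\eta]$. Smooth means $C^\infty$.

## 2. A Family of Recursions for BFGS Matrices.

We first write (1.2) as one substitution process. Let $N=2m$, write $i'=N+1-i$, and order the vectors as

$$W=[w_1,\dots,w_N]=[y_m,\dots,y_1,s_1,\dots,s_m].$$

Then (1.2) becomes

$$Hv=v-Wx,\qquad Mx=W^Tv,\tag{2.1}$$

where

$$M_{kl}=\begin{cases}w_k^Tw_k+w_k^Tw_{k'}&\text{if }k=l\le m,\\ w_k^Tw_l&\text{if }k\ne l\text{ and }k+l\le N+1,\\ 0&\text{if }k+l>N+1.\end{cases}\tag{2.2}$$

Thus $M$ is symmetric and anti-triangular, and its antidiagonal entries are the positive numbers $s_i^Ty_i$. Row $i'$ of the system determines $x_i$ from $x_1,\dots,x_{i-1}$:

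$$w_{i'}^T\Big(v-\sum_{j\le i}x_jw_j\Big)=\begin{cases}0&\text{if }i\le m,\\(w_{i'}^Tw_i)\,x_{i'}&\text{if }i>m.\end{cases}\tag{2.3}$$

**Algorithm 2.1 (Product in $r$ Rounds)**

Let $m_0,\dots,m_h$ attain (1.3). Divide $1,\dots,N$ into $r$ consecutive, possibly empty, blocks of sizes $m_1,\dots,m_h,2m_0,m_h,\dots,m_1$, omitting the middle block if $r$ is even. Set $z=v$, and for each block in turn:

1. In one round compute $w_{i'}^Tz$ for all $i$ in the block, and $w_{i'}^Tw_j$ for all $j\le i$ in the block. No product $w_k^Tw_l$ is computed twice.
2. Solve (2.3) for the unknowns of the block.
3. Subtract $x_iw_i$ from $z$ for each $i$ in the block.

At termination $z=Hv$.

Blocking of this kind is familiar for Householder products (Schreiber and Van Loan (1989)), for triangular systems (Wicky, Solomonik and Hoefler (2016)), and for rank-one recurrences (Yang et al. (2024)). Here the blocks are placed symmetrically so that the second half reuses the inner products of the first.

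**Theorem 2.2** *Algorithm 2.1 uses $Q(m,r)$ inner products and $2m$ vector updates, and*

$$\frac{m^2}r+\frac{5m}2\le Q(m,r)\le\frac{m^2}r+3m.\tag{2.4}$$

**Proof.** There are $2m$ products with $z$. The index pairs $(j,i)$ and $(i',j')$ call for the same product $w_{i'}^Tw_j$. Hence two mirror blocks of size $m_t$ together need $m_t(m_t+1)/2$ products. The middle block has $2m_0^2+m_0$ pairs, of which $m_0$ are their own mirror images, so it needs $m_0(m_0+1)$.

The lower estimate in (2.4) follows from the Cauchy-Schwarz inequality $m^2\le r(m_0^2+\frac12\sum_{t\ge1}m_t^2)$.

For the upper estimate, assign $m$ objects independently to classes. Choose each class $t\ge1$ with probability $2/r$ and, for odd $r$, class $0$ with probability $1/r$. The expression minimized in (1.3) counts the pairs $k\le l$ in a common class, with weight two in class $0$. Its expectation is at most $\binom m2\frac2r+m(1+\frac1r)=m^2/r+m$. □

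For $r=1$ the algorithm is the compact formula, and for $r=2m$ it is the two-loop recursion. Some values for $m=10$ follow.

| $r$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $Q(10,r)$ | 130 | 75 | 60 | 50 | 46 | 35 | 30 |

## 3. Protocols for Linear Systems.

We now define the class of competing methods and prove the lemma on which all our lower bounds rest.

### 3.1. The model.

We use the model of Abelson (1980), with several processors and a count of rounds. Processor $a$ holds data $\xi^a$, and $\xi=(\xi^1,\dots,\xi^p)$ ranges over a nonempty open set. In round $t$ the processors simultaneously broadcast vectors

$$\phi_t^a(\xi^a,\pi_{t-1}),\qquad a=1,\dots,p,$$

of fixed lengths, possibly zero. The *record* $\pi_{t-1}$ contains everything broadcast earlier. After round $r$, each processor computes its output from $\xi^a$ and $\pi_r$. We call this a *protocol* if all these functions are smooth near the arguments that occur.

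Local arithmetic is free, and a broadcast word is counted once. An inner product therefore costs one word per processor.

Rounds $1,\dots,r$ may be preceded by any number of *preliminary rounds*, numbered $t\le0$, whose messages do not use $v$. Their words are counted, but they do not contribute to $r$. In Section 6 only, the record also begins with a smooth *stored vector* $\theta$ that is independent of $v$ and is supplied free.

Lower bounds for protocols also apply to the worst case of terminating programs that use arithmetic operations, square roots of positive numbers, and comparisons. Such a program has countably many execution paths, each followed on a semialgebraic set. One of these sets has positive measure, and hence nonempty interior. On that interior the program is a protocol.

### 3.2. Additive systems.

Let $\mathcal A$ be a linear space of $N\times N$ matrices, where $N$ is now arbitrary. In an *additive system over* $\mathcal A$, processor $a$ holds $(M^a,b^a)\in\mathcal A\times\mathbf R^N$, and every processor must output

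$$x=M^{-1}b,\qquad M=M^0+\sum_aM^a,\qquad b=b^0+\sum_ab^a.$$

Here $M^0$ and $b^0$ are constants, and $M$ is nonsingular. Neither $\theta$ nor the preliminary messages use the $b^a$. We allow $\xi^a$ to have further components that do not enter $M$ or $b$.

The following construction converts protocols for quasi-Newton products into protocols for additive systems. Suppose that each processor has at least $2m$ rows. Every nonempty open set of data contains a point $(\bar W,\bar v)$ at which all the matrices $\bar\Gamma^a=(\bar W^a)^T\bar W^a$ are positive definite. For symmetric $\Gamma^a$ near $\bar\Gamma^a$, and $g^a$ near $(\bar W^a)^T\bar v^a$, put

$$W^a=\bar W^a(\bar\Gamma^a)^{-1/2}(\Gamma^a)^{1/2},\qquad v^a=\bar v^a+W^a(\Gamma^a)^{-1}\big(g^a-(W^a)^T\bar v^a\big).\tag{3.1}$$

Then $(W^a)^TW^a=\Gamma^a$ and $(W^a)^Tv^a=g^a$. A processor can thus generate, smoothly and without communication, data having any prescribed nearby local inner products. The matrix $W^a$ has full column rank and does not depend on $g^a$.

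### 3.3. The cost of one round.

Consider a protocol for an additive system. Let $J_t^a$ be the Jacobian, with respect to the first argument only, of all messages sent by processor $a$ through round $t$. It is a smooth function of $(\xi^a,\pi_{t-1})$. Define

$$K_t^a=\ker J_t^a,\qquad \tilde K_t^a=\{\eta\in K_t^a:\ d\theta[\eta]=0\}.$$

We regard their elements as perturbations of $\xi$ that change only $\xi^a$. The codimension of $K_t^a$ among such perturbations is at most the number of words that $a$ has sent. The chain rule and induction on the rounds give

$$d\pi_t[\eta]=0\qquad\text{for }\eta\in\tilde K_t^a.\tag{3.2}$$

If $\eta$ changes $(M^a,b^a)$ by $(E_\eta,e_\eta)$, then

$$M\,dx[\eta]=e_\eta-E_\eta x.\tag{3.3}$$

Now put

$$T_t=\sum_a dx[K_t^a],\qquad \tilde T_t=\sum_a dx[\tilde K_t^a],\qquad U_t=(MT_t)^\perp.$$

The spaces $T_t$ and $\tilde T_t$ decrease with $t$. When there is no stored vector they coincide, and describe the first-order uncertainty in $x$ after round $t$. We have

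$$\tilde T_0=\mathbf R^N,\qquad \tilde T_r=0.\tag{3.4}$$

The first equality holds because the $b^a$ are not used before round 1. For the second, let $\eta\in\tilde K_r^a$. Another processor $c$ obtains $x$ from $\xi^c$ and $\pi_r$, and both have zero derivative along $\eta$.

Call a point *regular* if the ranks of all the $J_t^a$ and the dimensions of all the $T_t$ are constant near it. A smooth matrix has constant rank near any point where its rank is largest. Applying this finitely many times, first to the $J_t^a$ and then to matrices spanning the $T_t$, shows that regular points exist. Near such a point $K_t^a$, $T_t$ and $U_t$ have smooth bases.

The next lemma uses the fact that a processor must choose its message before seeing the other messages of the same round.

**Lemma 3.1** *At a regular point, let $a\ne c$, $u\in U_t$ and $\zeta\in\tilde K_{t-1}^c$. If $\eta\in K_t^a$ and $dx[\eta]=0$, then*

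$$u^TE_\eta\,dx[\zeta]=0.$$

**Proof.** Extend $u$ to a smooth function $u(\xi)\in U_t(\xi)$. By (3.3), the functional

$$\eta\mapsto u(\xi)^T(e_\eta-E_\eta x(\xi))$$

vanishes on $\ker J_t^a(\xi)$. Since $J_t^a$ has constant rank, its pseudoinverse is smooth. There is therefore a smooth $\lambda(\xi)$ such that

$$u(\xi)^T\big(e_\eta-E_\eta x(\xi)\big)=\lambda(\xi)^TJ_t^a(\xi)\,\eta\tag{3.5}$$

for all nearby $\xi$ and all perturbations $\eta$ of $\xi^a$.

Hold $\eta$ equal to the vector in the statement, and differentiate (3.5) along $\zeta$:

$$du[\zeta]^T(e_\eta-E_\eta x)-u^TE_\eta\,dx[\zeta]=d\lambda[\zeta]^TJ_t^a\eta+\lambda^T\,dJ_t^a[\zeta]\,\eta.$$

The first term on each side is zero by the assumptions on $\eta$. The direction $\zeta$ does not change $\xi^a$, and $d\pi_{t-1}[\zeta]=0$ by (3.2). Hence $dJ_t^a[\zeta]=0$, which proves the lemma. □

At a regular point, let $F^c$ be the span of the functionals on $\mathcal A$ of the form

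$$E\mapsto u^TEz,\qquad u\in U_t,\quad z\in dx[\tilde K_{t-1}^c],\quad 1\le t\le r.$$

Their sum $F=\sum_cF^c$ contains $E\mapsto u^TEz$ for every $u\in U_t$ and $z\in\tilde T_{t-1}$.

**Lemma 3.2** *A protocol for an additive system, with $p\ge2$ and no stored vector, sends at least $pN+(p-1)\dim F$ words.*

**Proof.** Let $\eta\in K_r^a$. By (3.3) and (3.4), $e_\eta=E_\eta x$. Since $K_r^a\subset K_t^a$ for $t\le r$, Lemma 3.1 shows that every functional in $\sum_{c\ne a}F^c$ vanishes at $E_\eta$. Processor $a$ therefore sends at least

$$N+\dim\sum_{c\ne a}F^c$$

words. Choose a basis of $F$ from the union of the $F^c$. Each basis element lies in $\sum_{c\ne a}F^c$ for at least $p-1$ values of $a$. Summing over $a$ gives the result. □

## 4. Optimality of the Recursions.

### 4.1. The inverse BFGS matrix.

It remains to bound $\dim F$. The spaces $T_t$ need not be coordinate subspaces, and a protocol need not find the unknowns in their natural order. We show that neither freedom helps.

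**Theorem 4.1** *Let $p\ge2$ processors hold at least $2m$ rows each. Suppose that a protocol with $r$ rounds and no stored vector computes $Hv$ exactly on a nonempty open set of data with $s_i^Ty_i>0$. Then it sends at least*

$$(p-1)\,Q(m,r)+2m\tag{4.1}$$

*words, preliminary words included. If $p>m^2+m$, some processor sends at least $Q(m,r)$ words.*

**Proof.** Let $N=2m$, and let $\mathcal A$ consist of the symmetric matrices $E$ with $E_{kl}=0$ for $k+l>N+1$. Formula (2.2), applied to local inner products, is a linear map $\Gamma^a\mapsto M^a$ onto $\mathcal A$. Choose an affine right inverse passing through $\bar\Gamma^a$.

Given $(M^a,b^a)$, each processor can now generate data by (3.1), with $g^a=b^a$, and run the protocol. It recovers $x$ from its output $v^a-W^ax$, since $W^a$ has full column rank. This is a protocol for an additive system over $\mathcal A$ with the same cost. We fix a regular point and show that

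$$\dim F\ge Q(m,r)-2m.\tag{4.2}$$

The *lead* of a nonzero vector is the index of its first nonzero component. The vectors of a $d$-dimensional subspace have exactly $d$ different leads. By (3.4), each index $i$ has a time $\tau(i)\in\{1,\dots,r\}$ such that $i$ is a lead of $T_t$ exactly when $t<\tau(i)$.

If $u$ has lead $k$ and $z$ has lead $k'$, then

$$u^TMz=u_kM_{kk'}z_{k'}\ne0.$$

So if $k$ is a lead of $U_t$, then $k'$ is not a lead of $T_t$. The converse follows from $\dim U_t+\dim T_t=N$. Hence $k$ is a lead of $U_t$ exactly when $t\ge\tau(k')$.

Consider the unordered pairs $\{k,l\}$ with $k+l\le N+1$, allowing $k=l$. They index the coordinates of $\mathcal A$. Call such a pair *marked* if

$$\tau(l)\ge\tau(k')\quad\text{or}\quad\tau(k)\ge\tau(l').\tag{4.3}$$

Suppose, by symmetry, that the first inequality holds, and let $t=\tau(k')$. There is a $u\in U_t$ with lead $k$ and a $z\in T_{t-1}$ with lead $l$. Thus $F$ contains a functional

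$$u^TEz=u_kz_lE_{kl}+(\text{terms in }E_{ij}\text{ with }i+j>k+l).$$

Functionals obtained in this way from different marked pairs are linearly independent, as one sees by considering a pair with smallest $k+l$ in a linear relation. So $\dim F$ is at least the number of marked pairs.

To count them, define for $k\le m$

$$\alpha_k=\tau(k),\qquad\beta_k=r+1-\tau(k'),\qquad\mu_k=\min(\alpha_k,\beta_k).$$

For $k\le l\le m$, condition (4.3) has two consequences.

(i) The pair $\{k,l'\}$ is marked if $\alpha_k\ge\alpha_l$ or $\beta_k\ge\beta_l$. In particular, it is marked if $\mu_k=\mu_l$.

(ii) The pair $\{k,l\}$ is marked if $\alpha_l+\beta_k\ge r+1$. In particular, it is marked if $\mu_k+\mu_l=r+1$.

For $1\le t\le h$, let class $t$ consist of the indices $k\le m$ with $\mu_k\in\{t,r+1-t\}$. Let class $0$ consist of those with $\mu_k=(r+1)/2$; it is empty for even $r$. The class sizes $m_0,\dots,m_h$ sum to $m$.

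Any $k\le l$ in a common class satisfy (i) or (ii), and in class $0$ they satisfy both. The resulting marked pairs are all distinct. Their number is at least

$$m_0(m_0+1)+\sum_{t=1}^h\frac{m_t(m_t+1)}2,$$

which proves (4.2). Lemma 3.2 now gives (4.1).

Finally, the average processor sends at least $Q-(Q-2m)/p$ words. Since $Q-2m\le m^2+m$, this exceeds $Q-1$ when $p>m^2+m$. □

A procedure built from inner products, linear combinations and smooth scalar operations, and valid for every $n$, can be run on any number of processors. If its inner products fall into $r$ batches, there must therefore be at least $Q(m,r)$ of them.

In particular, the count $m^2+3m$ for the compact representation cannot be reduced by even one without a second round. At the other end, (1.3) shows that $Q(m,r)\ge3m$, with equality only when $r\ge2m$. So the two-loop recursion has the fewest possible inner products, and the fewest rounds compatible with that number.

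The usual scaling $H_0=\gamma I$, with $\gamma=s_m^Ty_m/y_m^Ty_m$, changes little. Holding the local values of these two products fixed makes $\gamma$ constant and restricts $\mathcal A$ to a subspace of codimension two. Then (4.1) holds with $Q-2$ in place of $Q$.

### 4.2. Products of projections and Broyden matrices.

Lemma 2.1 and Theorem 6.1 of Byrd, Nocedal and Schnabel (1994) give

$$V_1\cdots V_mv=v-YR^{-1}S^Tv,\qquad Av=v+(Y-S)R_S^{-1}S^Tv.\tag{4.4}$$

Here $A$ results from $m$ Broyden updates of the identity, and $R_S$ is the upper triangle of $S^TS$, including the diagonal. Both formulae involve a triangular system. We bound $\dim F$ for such systems in a form that permits a stored vector, since this is needed in Section 6. Put

$$n_t=\dim\tilde T_{t-1}-\dim(\tilde T_{t-1}\cap T_t),\qquad \nu=\sum_{t=1}^rn_t.\tag{4.5}$$

**Lemma 4.2** *If $\mathcal A$ is the space of upper triangular matrices and $M\in\mathcal A$, then*

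$$\dim F\ge\sum_{t=1}^r\frac{n_t(n_t+1)}2.$$

**Proof.** The bilinear form $u^TMz$ on $U_t\times\tilde T_{t-1}$ has rank $n_t$. Choose $N\times n_t$ matrices $P_t$ and $Z_t$, with columns in $U_t$ and $\tilde T_{t-1}$ respectively, such that $P_t^TMZ_t=I$. For $\sigma>t$ the columns of $Z_\sigma$ lie in $T_t$, so $P_t^TMZ_\sigma=0$. With $P=[P_1,\dots,P_r]$ and $Z=[Z_1,\dots,Z_r]$, the $\nu\times\nu$ matrix $G=P^TMZ$ is therefore block lower triangular and nonsingular.

For $\sigma\ge t$, the entries of $P_t^TEZ_\sigma$ are functionals in $F$. Thus each block lower triangular matrix $X$ defines an element

$$f_X(E)=\operatorname{tr}(XP^TEZ)=\operatorname{tr}(ZXP^TE)\tag{4.6}$$

of $F$. These matrices $X$ form a space of dimension $(\nu^2+\sum n_t^2)/2$.

If $f_X=0$, then $ZXP^T$ is strictly upper triangular. Hence $ZXP^TM$ is nilpotent, and so is $XG$, which has the same nonzero eigenvalues. A linear space of real nilpotent matrices of order $\nu$ contains no nonzero symmetric matrix, so its dimension is at most $\nu(\nu-1)/2$. (This is the real case of a theorem of Gerstenhaber (1958).) As $G$ is nonsingular, the same bound holds for the kernel of $X\mapsto f_X$. Subtracting it from the dimension of the domain proves the lemma. □

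**Theorem 4.3** *Let $p\ge2$ processors hold at least $2m$ rows each, and let*

$$Q_\Delta(m,r)=m+\min_{m_1+\dots+m_r=m}\ \sum_{t=1}^r\frac{m_t(m_t+1)}2,$$

*where the $m_t$ are nonnegative integers. Either product in (4.4) can be computed in $r$ rounds with $Q_\Delta(m,r)$ inner products. Any protocol with $r$ rounds and no stored vector that computes it exactly on a nonempty open set sends at least $(p-1)Q_\Delta(m,r)+m$ words.*

**Proof.** For the upper bound use back substitution with blocks of sizes $m_t$. We need the entries of the diagonal blocks and one residual per equation. The residual is the single inner product $s_i^T(v-\sum_jx_jy_j)$, or $s_i^T(v-\sum_jx_js_j)$, where $j$ runs over the blocks already solved.

For the lower bound, use (3.1) to prescribe $(S^a)^Tv^a$ and the upper triangle of $(S^a)^TY^a$, or of $(S^a)^TS^a$. Both $Y^a$ and $Y^a-S^a$ have full column rank, so each processor recovers the solution of the triangular system. Without a stored vector, (3.4) and (4.5) give $\nu=m$. Now apply Lemmas 3.2 and 4.2. □

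## 5. Application to Bound Constrained Problems.

Some projected quasi-Newton methods restrict the stored pairs to the current set $\mathcal I$ of free variables (see, for example, Kelley (1999)). They require $\hat H\hat v$, where $\hat H$ is defined by (1.1) from the rows of $S$ and $Y$ indexed by $\mathcal I$, and $\hat v$ is the corresponding part of $v$. In general this differs from inverting a principal submatrix of $H^{-1}$.

Theorem 4.1 counts words sent in advance, and one might hope to spread their cost over many free sets. We show that for large problems this fails in the worst case.

Suppose that a first protocol is run before $\mathcal I$ is known. It may use $v$ and any number of rounds, and each processor sends at most $\ell$ words. Then $\mathcal I$ is announced, and a second protocol computes $\hat H\hat v$ in $r$ rounds. This protocol may depend on $\mathcal I$, and may use all local rows and the earlier record.

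**Theorem 5.1** *Let $p\ge2$ processors hold at least $2m(\ell+1)$ rows each, and consider the free sets having $2m$ indices on each processor. Suppose that, on a nonempty open set of data and for all these free sets, the restricted pairs have positive curvature and the procedure is exact. Then for one of these free sets the second protocol alone sends at least $(p-1)Q(m,r)+2m$ words.*

The curvature assumption holds, for example, when the entries of $S$ and $Y$ are positive.

**Proof.** Let $\pi(\xi)$ be the record of the first protocol. By (3.2), each partial Jacobian $\partial\pi/\partial\xi^a$ has rank at most $\ell$. Choose $\bar\xi$ near which these ranks are constant. With the other processors' data held at $\bar\xi$, the nearby values of $\xi^a$ that give the record $\pi(\bar\xi)$ form a manifold $\Lambda^a$ of codimension at most $\ell$.

If $\xi^a\in\Lambda^a$ for all $a$ simultaneously, the record is still $\pi(\bar\xi)$. Indeed, if it is unchanged through one round, every processor sends its original message in the next.

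Take $\ell+1$ disjoint groups of $2m$ rows on processor $a$. Nonzero vectors with disjoint supports are independent. Hence one group supports no nonzero normal vector of $\Lambda^a$ at $\bar\xi^a$. The tangent space then projects onto all the data coordinates of that group. By the implicit function theorem, any nearby values of these $2m$ rows can be completed smoothly to a point of $\Lambda^a$.

Let $\mathcal I$ be the union of the chosen groups. Given only its free rows, each processor performs this completion locally and runs the second protocol with the constant record $\pi(\bar\xi)$. This computes $\hat H\hat v$ on an open set with no earlier communication, so Theorem 4.1 applies. □

Retaining all inner products of the columns of $S$, $Y$ and $v$ corresponds to $\ell=O(m^2)$. The theorem then requires only $O(m^3)$ rows per processor.

## 6. The Size of a Representation.

A representation might store numbers that are expensive to find, such as selected entries of $R^{-1}$. To cover this possibility, we give every processor an arbitrary smooth vector $\theta(S,Y)\in\mathbf R^q$ at no cost. Any preliminary messages are regarded as part of $\theta$.

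### 6.1. The inverse matrix.

**Theorem 6.1** *Let $p\ge2$ processors hold at least $2m$ rows each. Suppose that a protocol with $r$ rounds and a stored vector of length $q$ computes $Hv$ exactly on a nonempty open set. If $\omega$ is the number of words sent by any two of the processors together, then*

$$(4q+m)(\omega+3m)\ge\frac{m^3}{8r}.\tag{6.1}$$

**Proof.** The first $m$ unknowns in (2.1) are the components of $R^{-1}S^Tv$ in reverse order. As in Theorem 4.3, we obtain a protocol for an upper triangular additive system of order $m$, with $\theta$ depending only on the matrices. Call the two chosen processors 1 and 2, and fix the data of all the others. The messages of the others become functions of the record and need not be sent.

Append two rounds to this protocol. In the first, processor 1 broadcasts $x$. In the second, each processor broadcasts $b^a-M^ax$, using the value of $x$ in the record. This adds $3m$ words. By (3.3), $dx$ vanishes on both kernels $K^a$ after these rounds.

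Restrict the data to a product of open sets. Run the extended protocol successively for

$$\kappa=\lfloor4q/m\rfloor+1$$

independent right hand sides, with the same matrices and the same $\theta$. Fix a point of the combined protocol that is regular for all $\kappa$ solutions. Write $K_t=K_t^1\oplus K_t^2$, and define

$$\Theta(\eta^1,\eta^2)=\big(d\theta[\eta^1],\,d\theta[\eta^2]\big)\in\mathbf R^{2q}.$$

The dimension of $\Theta K_t$ is at most $2q$ and never increases. During some run it therefore falls by at most $2q/\kappa\le m/2$.

Number the rounds of that run $1,\dots,r+2$, and let $x$ be its solution. Earlier runs do not use its right hand side, so they are preliminary rounds and (3.4) holds. Put

$$C_t=\Theta(K_t\cap\ker dx).$$

Since $C_0\subset\Theta K_0$ and $C_r\supset\Theta K_{r+2}$, we have

$$\dim C_0-\dim C_r\le m/2.\tag{6.2}$$

We claim that

$$\dim(\tilde T_{t-1}\cap T_t)-\dim\tilde T_t\le\dim C_{t-1}-\dim C_t.\tag{6.3}$$

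For $z\in\tilde T_{t-1}\cap T_t$, write $z=dx[\eta]=dx[\zeta]$, with $\eta\in K_t$ and $\zeta\in K_{t-1}\cap\ker\Theta$. Then $\Theta\eta=\Theta(\eta-\zeta)\in C_{t-1}$. Its class modulo $C_t$ depends only on $z$, and does so linearly. If this class is zero, there is an $\eta_0\in K_t\cap\ker dx$ with $\Theta\eta_0=\Theta\eta$. In that case $z=dx[\eta-\eta_0]\in\tilde T_t$. This proves (6.3).

Summing (6.3) over $t$, and using (3.4), (4.5) and (6.2), gives $\nu\ge m/2$. By Lemma 4.2,

$$\dim F\ge\frac{\nu^2}{2r}\ge\frac{m^2}{8r}.$$

On the other hand, Lemma 3.1 shows that $F^2$ vanishes at $E_\eta$ for every $\eta\in K_{r+2}^1$. So $\dim F^2$ is at most the number of words sent by processor 1 in all the runs. The same holds with the processors interchanged, and hence $\dim F\le\kappa(\omega+3m)$. Since $\kappa\le(4q+m)/m$, we obtain (6.1). □

When each processor sends $O(m)$ words, (6.1) gives $q+m=\Omega(m^2/r)$. Algorithm 2.1 attains this order. It can store its products $w_k^Tw_l$, of which there are at most $m^2/r+m$, and then needs only $2m$ inner products for each $v$.

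### 6.2. The direct matrix.

The compact representation of $B=H^{-1}$ also stores $O(m^2)$ scalars and uses $2m$ inner products per product. Here additional rounds cannot reduce the order of the storage.

**Theorem 6.2** *Under the assumptions of Theorem 6.1, with $Bv$ in place of $Hv$, we have $(4q+m)(\omega+3m)\ge m^3/8$ for every $r$.*

**Proof.** Let $L=S^TY-R$. By Theorem 2.3 of Byrd, Nocedal and Schnabel (1994) and block elimination,

$$Bv=v-Sx-YD^{-1}(L^Tx-Y^Tv),$$

where

$$(S^TS+LD^{-1}L^T)\,x=S^Tv+LD^{-1}Y^Tv.$$

Use (3.1) to vary $(S^a)^TS^a$ and $(S^a)^Tv^a$, keeping all other local inner products fixed. This gives an additive system over the symmetric matrices, with $M$ positive definite. Each processor recovers $x$ because $W^a$ has full column rank.

Subdivide the rounds so that each carries one word, and repeat the proof of Theorem 6.1. Again $\nu\ge m/2$ and $\dim F\le\kappa(\omega+3m)$. Only the use of Lemma 4.2 must be replaced.

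Now $n_t\le\dim T_{t-1}-\dim T_t\le1$, so the matrices $X$ and $G$ constructed in that lemma are lower triangular. Consequently $ZXP^TM$ has real eigenvalues. If (4.6) vanishes for all symmetric $E$, then $ZXP^T$ is skew-symmetric. The skew-symmetric matrix $M^{1/2}ZXP^TM^{1/2}$ is similar to $ZXP^TM$, so its eigenvalues are real and it must be zero. Since $P$ and $Z$ have full column rank, $X=0$.

Thus $X\mapsto f_X$ is injective, and $\dim F\ge\nu(\nu+1)/2\ge m^2/8$. □

## 7. Relation to Other Lower Bounds.

The study of smooth messages through second derivatives goes back to Abelson (1980). The work closest to our additive systems is that of Luo and Tsitsiklis (1993). They prove that, under a restriction on the protocol, two processors need $\Omega(N^2)$ words to find an entry of $(M^1+M^2)^{-1}$ for general matrices. Our structured systems for $H$ and $A$ can be solved with $O(N)$ words per processor, so a superlinear bound must depend on the number of rounds. Lemma 3.1 supplies this dependence by pairing $U_t$ with the uncertainty left after round $t-1$.

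Solomonik, Carson, Knight and Demmel (2014) prove trade-offs among synchronization, communication and arithmetic for several computations, including triangular substitution. Their bounds concern schedules of a given dependency graph. We fix the distribution of the data and allow any smooth formula. Bounds sensitive to rounds are also known for pointer chasing (Nisan and Wigderson (1993)) and for low-rank recovery from noisy linear measurements (Kacham and Woodruff (2023)). The idea in Section 6 of running several queries against one stored vector comes from lower bounds for data structures; see Chakraborty, Kamma and Larsen (2018). We know of no earlier lower bound relating rounds to words for quasi-Newton matrices.

Our bounds hold on every open set of admissible data, however small or well conditioned. They concern exact products, and an approximation to fixed accuracy may be cheaper. They also exclude discontinuous encodings that pack several numbers into one word. The corresponding trade-off for approximate products with messages measured in bits is not settled here, nor is the sharpness of (6.1) when both $q$ and $\omega$ are much larger than $m$.
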